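# Kernel Herding for Counterfactual Distributions: Negative Weights, Light Tails, and Logarithmic Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of counterfactual distributions reweight the outcomes to form a mean embedding, then generate samples by herding. We show that the second step can destroy the accuracy of the first. We study a real outcome, the exponentiated quadratic outcome kernel with fixed lengthscale, and conditional outcome densities within constant factors of $\exp(-\beta|y|^\alpha)$, $\alpha\ge2$. The weights do not depend on outcomes, sum to one, and have nonvanishing negative mass, polynomially small bias, and nearly parametric variance. Then the infinite herded sequence has order $\log n$ limit points. After sufficiently many steps, polynomially many if $\alpha=2$, its distribution function has $\sup$ norm error of order $(\log n)^{-(1-1/\alpha)}$. This order is exact for $\alpha>2$ and exact up to a factor $(\log\log n)^{1/2}$ for $\alpha=2$. Without herding, the same weights achieve a polynomial rate. We verify the conditions for the normalized ridge weights of Singh, Xu, and Gretton at every interior dose, under strong overlap and a smooth outcome model, for two standard families of treatment kernels.

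## 1 Introduction

### 1.1 Motivation

A policy question often concerns more than a mean. For example, what share of the population would fall below a poverty line if treatment were set to $D=d$? The answer is a value of the distribution function of the counterfactual outcome $Y^{(d)}$.

Singh, Xu, and Gretton [14, Supplement C] estimate this distribution in two steps. Kernel ridge regression gives a weighted average of outcome features, and kernel herding turns that average into $m$ samples. They prove a polynomial rate for the first step. For the samples they prove convergence in distribution, and they suggest a histogram as a density estimate.

We ask how far the second guarantee can be improved. One might hope for an error of order $n^{-c}+m^{-c}$ in the distribution function, at least in easy problems. We show that no such bound holds, even in a randomized experiment with a Gaussian outcome and no treatment effect.

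The cause is that ridge weights for a continuous treatment are partly negative. In the center of the outcome distribution, a negative weight is offset by its many neighbors. In the tail, it is not. Herding converges to the probability distribution nearest to the weighted outcomes, so it must repair the tail. When the kernel is analytic, this repair replaces the entire distribution, including its center, with a few atoms.

### 1.2 Contribution

Structurally, we bound the number of limit points of the herded sequence for any real data and any weights that sum to one and define a measure with a negative part. One negative weight on a well separated largest outcome is enough to make this number small.

Statistically, we determine the order of the resulting error under assumptions on the tails and the weights. For tail exponent $\alpha\ge2$, there are of order $\log n$ limit points. The error is of order $(\log n)^{-(1-1/\alpha)}$, up to a factor $(\log\log n)^{1/2}$ when $\alpha=2$. For $0<\alpha<2$ we prove a polylogarithmic lower bound on the limiting error and leave its exact order open.

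Technically, the sharp rate requires a local count of atoms, because the total count only gives the lower bound $1/\log n$. We show that if too many atoms lay in the center, their optimality conditions could be combined into a test function that violates those same conditions.

These results concern an algorithm and are not minimax bounds: a simpler sampler with the same weights has a polynomial rate. They do not cover herding that is stopped before the stated number of steps. The probabilistic results take the hyperparameters to be deterministic.

## 2 Related work

Herding is due to [18] and its kernel form to [3]. It is a conditional gradient method [2], and our Lemma 4.1 adapts the standard analysis of such methods. Herding of counterfactual embeddings appears in [12, 14, 19, 1]. The strongest guarantees we know bound the maximum mean discrepancy of the samples by the embedding error plus a term of order $m^{-1/2}$ [19, 1]. That discrepancy is polynomially small in our setting too. Recent lower bounds for kernel causal inference [11, 9] concern means.

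It is familiar from deconvolution that closeness after Gaussian smoothing implies only logarithmic closeness before smoothing [6]. That fact concerns the worst pair of distributions. It leaves open whether herding, which receives the exact embedding of an accurate weighted sample, actually incurs such a loss. We show that it does at a fixed data distribution, and that the size of the loss depends on the tail.

The closest results in technique count the atoms of an optimal measure through the zeros of its optimality condition. This idea is used for mixture likelihoods [10, 13] and for channel capacity [5]. In particular, [13] shows that the nonparametric maximum likelihood estimator of a Gaussian mixture with subgaussian mixing distribution has $O(\log n)$ atoms. We borrow the idea, but our problem differs in three ways: (i) no noise needs to be deconvolved, and with positive weights herding recovers all $n$ outcomes; (ii) the count is therefore governed by the negative weights; and (iii) we also bound the count locally. The local bound uses classical tools for Chebyshev systems [8] and exponential polynomials [16].

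## 3 Counterfactual distributions

We observe i.i.d. triples $(Y_i,D_i,X_i)$ $(i=1,\dots,n)$ with $Y_i\in\mathbb R$, and we fix a dose $d$. Under selection on observables, the law $P$ of $Y^{(d)}$ has density $p(y)=\int p(y\mid d,x)\,\mathrm d\mathrm{pr}(x)$.

We measure the outcome in units of the lengthscale, so its kernel is $k(y,y')=\exp\{-(y-y')^2/2\}$. Write $\phi(y)=k(y,\cdot)$, and write $\mu_\sigma=\int\phi\,\mathrm d\sigma$ for a finite signed measure $\sigma$. The treatment and covariate kernels have kernel matrices $K_{DD},K_{XX}$ and tensor product reproducing kernel Hilbert space (RKHS) $\mathcal H=\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}$. The vector $K_{Dd}$ has entries $k_{\mathcal D}(D_i,d)$, and $\odot$ is the elementwise product.

**Algorithm 3.1** (Counterfactual sampling; Algorithms C.1 and C.2 of [14], normalized).

1. Compute $v=(K_{DD}\odot K_{XX}+n\lambda I)^{-1}(K_{Dd}\odot n^{-1}K_{XX}\mathbf 1)$ and $w=v/\sum_iv_i$.
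2. Set $\nu=\sum_iw_i\delta_{Y_i}$, so that $\mu_\nu$ is the estimated embedding.
3. For $j\ge1$, choose $\tilde Y_j\in\arg\max_{y\in\mathbb R}\{\mu_\nu(y)-(j+1)^{-1}\sum_{l<j}k(\tilde Y_l,y)\}$.

The division by $\sum_iv_i$ is our only change. Without it, step 3 can be undefined: for the target $\phi(0)/4$ there is no maximizer at $j=2$. In the settings of Proposition 5.1, the divisor tends to one.

Our analysis of steps 2 and 3 allows any weights that sum to one. Let $W=\sum_i|w_i|$.

**Definition 3.1** (Output and error). $Q_m$ is the empirical distribution of $\tilde Y_1,\dots,\tilde Y_m$, and $N$ is the number of limit points of $(\tilde Y_j)_{j\ge1}$. The error of a signed measure $\sigma$ is $\mathrm{KS}(\sigma,P)=\sup_y|\sigma(-\infty,y]-P(-\infty,y]|$.

## 4 Limit of the algorithm

### 4.1 RKHS background

Let $\omega(y)=e^{-y^2/2}$. The outcome RKHS $\mathcal H_{\mathcal Y}$ consists of the functions $f=\omega\sum_ja_jy^j$ with $\|f\|^2=\sum_jj!\,a_j^2<\infty$ [15]. Its elements vanish at infinity, its norm is translation invariant, and $\sigma\mapsto\mu_\sigma$ is injective. Differentiating the reproducing property gives
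$$\|f^{(j)}\|_\infty^2\le(2j-1)!!\,\|f\|^2\le2^jj!\,\|f\|^2.\tag{1}$$
If $f/\omega$ is a polynomial of degree less than $j$, the norm formula gives
$$\|(y-z)f\|\le(j^{1/2}+|z|)\|f\|.\tag{2}$$
We approximate constants by $\chi_M=\omega\sum_{j\le M}(y^2/2)^j/j!$, which satisfies
$$0\le\chi_M\le1,\qquad1-\chi_M(y)\le\frac{(y^2/2)^{M+1}}{(M+1)!},\qquad\|\chi_M\|^2=\sum_{j\le M}\binom{2j}{j}4^{-j}\le M+1.\tag{3}$$

### 4.2 Projection representation

**Lemma 4.1** (Herding as projection). *Suppose $\nu$ has total mass one and is not a nonnegative measure. A unique probability measure $Q$ minimizes $\|\mu_\nu-\mu_Q\|$. Define*
$$g=\mu_\nu-\mu_Q,\qquad\delta=\|g\|,\qquad t=\max_yg(y),\qquad\mathcal Z=\{y:g(y)=t\}.$$
*Then $0<t\le\delta$, $\int g\,\mathrm dy=0$, and $Q(\mathcal Z)=1$. Every herding step has a maximizer, and for any choice of maximizers,*
$$\|\mu_{Q_m}-\mu_Q\|\le5m^{-1/2},\qquad|\mathrm{supp}\,Q|\le N\le|\mathcal Z|.$$

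Thus $\|\mu_{Q_m}-\mu_\nu\|$ tends to $\delta>0$. This does not harm consistency, since $\delta\le\|\mu_\nu-\mu_P\|$. However, even a very small $\delta$ restricts the support of $Q$.

### 4.3 Number of limit points

**Theorem 4.1** (Deterministic count). *In the setting of Lemma 4.1, let $\rho\ge\max(2,\max_i|Y_i|)$. Suppose $J\ge\rho^2$ and $\delta/W\ge\{\rho^2/(30J)\}^J$. Then*
$$|\mathcal Z|\le83J,\qquad\mathcal Z\subset[-22J/\rho,\,22J/\rho].$$
*In particular, $N\le83\max\{\rho^2,\log(W/\delta)\}$.*

*Sketch.* Each point of $\mathcal Z$ is a double zero of $(g-t)/\omega$. In an even derivative of this function, $Q$ contributes a negative term, and at high order the term from $t$ outweighs the term from $\nu$. Rolle's theorem bounds the number of zeros. ∎

**Corollary 4.1** (One negative weight). *Suppose the largest outcome has weight $w_*<0$ and exceeds every other outcome by at least $\Delta>0$. With $\rho$ as above,*
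$$N\le83\{\rho+\Delta^{-1}\log(2W/|w_*|)\}^2.$$

See Supplement A for the proofs.

## 5 Comparison to direct reweighting

We now state conditions under which the weighted sample itself is accurate. They are conditional on the treatments and covariates, and their constants do not depend on $n$.

**Assumption 5.1** (Outcome tails). Let $p_0(y)=\exp(-\beta|y|^\alpha)$ with $\alpha,\beta>0$. The outcomes are independent with densities $p_i$. Each $p_i$, and the target density $p$, lies between $p_0/C_0$ and $C_0p_0$.

Treatment may therefore change the outcome density by a bounded factor. A location shift of a Gaussian is not covered, although Section 4 still applies to it.

**Assumption 5.2** (Negative weights). The weights depend only on treatments and covariates, they sum to one, and $\sum_i\max(-w_i,0)\ge1/C_0$.

**Assumption 5.3** (Accurate weights). For some $A,a>0$, we have $n\|w\|_2^2\le(\log n)^A$ and $|\sum_iw_ip_i-p|\le n^{-a}p_0$ pointwise.

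**Proposition 5.1** (Ridge weights). *Suppose Assumption 5.1 holds, as well as the following.*

1. *$D\in[-1,1]$, its conditional density $\pi(\cdot\mid x)$ is uniformly bounded above and away from zero, and $d\in(-1,1)$.*
2. *$k_{\mathcal D}$ is exponentiated quadratic, or it is $(1+dd')^q$ with $q\ge2$. The kernel $k_{\mathcal X}$ is bounded and measurable, and $\mathcal H_{\mathcal X}$ is separable and contains the constants.*
3. *$p(y\mid d',x)=p_0(y)\{s(y)+\gamma_y(d',x)\}$ for some function $s$, where $\sup_y\|\gamma_y\|_{\mathcal H}<\infty$.*
4. *$\lambda=n^{-\tau}$ with $0<\tau\le1$.*

*For every $\epsilon>0$ and all large $n$, with probability at least $1-\epsilon$, the weights of Algorithm 3.1 satisfy Assumptions 5.2 and 5.3. Here $C_0$ depends on $\epsilon$, $A=2$, and $a$ is any fixed number in $(0,\tau/2)$. For the polynomial kernel, moreover, $n\|w\|_2^2=O_p(1)$.*

These weights give a good sampler without herding. We make their distribution function monotone, in the spirit of [4], and take its quantiles.

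**Proposition 5.2** (Rate without herding). *Suppose Assumptions 5.1–5.3 hold. Let $\hat F(y)=\min\{1,\sup_{x\le y}\nu(-\infty,x]\}$, and let $Q_m'$ be the empirical distribution of its quantiles at levels $(j-1/2)/m$ $(j=1,\dots,m)$. Then $\|\mu_\nu-\mu_P\|$ and $\mathrm{KS}(\nu,P)$ are $O_p(n^{-a}+\|w\|_2)$, and*
$$\mathrm{KS}(Q_m',P)\le\mathrm{KS}(\nu,P)+1/(2m).$$

See Supplement B for the proofs.

## 6 Uniform error rates

### 6.1 Collapse

The first result does not require the weights to be accurate.

**Theorem 6.1** (Collapse under negative weights). *Suppose Assumptions 5.1 and 5.2 hold with any $\alpha>0$. Then*
$$N=O_p\{(\log n)^{\max(1,2/\alpha)}\},\qquad\liminf_{m\to\infty}\mathrm{KS}(Q_m,P)\ge1/(2N).$$

*Sketch.* Some negatively weighted outcome falls where the density is small relative to its weight. We isolate it with a nonnegative function of controlled RKHS norm. This bounds $\delta$ from below, and Theorem 4.1 applies. See Supplement C. ∎

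### 6.2 Sharp rates

**Theorem 6.2** (Error of herding). *Suppose Assumptions 5.1–5.3 hold with $\alpha\ge2$. For every $\epsilon>0$ there is a constant $C$ with the following property. Set $m_n=n^C$ if $\alpha=2$ and $m_n=n^{C\log\log n}$ if $\alpha>2$. For large $n$, with probability at least $1-\epsilon$, the following hold for every choice of maximizers and all $m\ge m_n$.*

1. *$C^{-1}\log n\le N\le C\log n$.*
2. *If $\alpha>2$, then $C^{-1}(\log n)^{-(1-1/\alpha)}\le\mathrm{KS}(Q_m,P)\le C(\log n)^{-(1-1/\alpha)}$.*
3. *If $\alpha=2$, then $C^{-1}(\log n\,\log\log n)^{-1/2}\le\mathrm{KS}(Q_m,P)\le C(\log n)^{-1/2}$.*

See Supplements D and E for the proof. The lower bounds are attained in the center of the distribution. We exhibit an interval in $[-1,1]$ whose true probability has at least the stated order and which contains at most a fraction $1/n$ of the samples. A fine histogram would display this interval as a gap.

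**Corollary 6.1** (A randomized experiment). *Let $D$ be uniform on $[-1,1]$, let $X$ be constant, and let $Y\sim\mathcal N(0,1)$ be independent of $D$. Take $k_{\mathcal D}(d,d')=(1+dd')^2$, $k_{\mathcal X}=1$, and $\lambda=n^{-1/(2+1/b)}$ with $b\ge1$. Fix $d\in(-1,1)$ and $\epsilon>0$. There is a constant $C$ such that, for large $n$, with probability at least $1-\epsilon$, for all $m\ge n^C$,*
$$\mathrm{KS}(Q'_m,P)\le Cn^{-1/2},\qquad\mathrm{KS}(Q_m,P)\ge C^{-1}(\log n\,\log\log n)^{-1/2}.$$

The corollary combines Propositions 5.1 and 5.2 with Theorem 6.2, noting that the bias $\sum_iw_ip_i-p$ is zero. In this example $\mathcal H$ is finite dimensional, contains the constants, and has an invertible covariance operator. Hence the smoothness and spectral decay conditions of [14, Theorem C.3] hold with smoothness $c=2$ and every decay exponent $b$, and $\lambda$ is the penalty prescribed there.

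## A Projection and counting proof

*Proof of Lemma 4.1.* The embeddings of subprobability measures form a convex set. It is weakly compact because elements of $\mathcal H_{\mathcal Y}$ vanish at infinity. Let $\mu_Q$ be the projection of $\mu_\nu$ onto this set. Then $\int g\,\mathrm dQ'\le\int g\,\mathrm dQ$ for every subprobability measure $Q'$.

By injectivity, $g\ne0$. Since $\int g\,\mathrm dy=(2\pi)^{1/2}\{1-Q(\mathbb R)\}\ge0$, we have $t>0$. Taking $Q'$ to be a point mass in $\mathcal Z$ gives $\int g\,\mathrm dQ\ge t$. Hence $Q$ is a probability measure on $\mathcal Z$, and $\int g\,\mathrm dy=0$. Also $t\le\|g\|_\infty\le\delta$.

Each herding objective has positive integral and vanishes at infinity, so it attains its maximum. Put $\xi_j=\phi(\tilde Y_j)-\mu_Q$ and $U_j=\sum_{l\le j}\xi_l-2\mu_Q$. The $j$th objective is $g-U_{j-1}/(j+1)$. Its maximum is at least its average under $Q$, so
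$$\langle U_{j-1},\xi_j\rangle\le-(j+1)\{t-g(\tilde Y_j)\}\le0.$$
As $\|\xi_j\|^2\le2$, induction gives $\|U_j\|^2\le4+2j$. Therefore $\|\mu_{Q_m}-\mu_Q\|\le\{2+(4+2m)^{1/2}\}/m\le5m^{-1/2}$.

The display also gives $t-g(\tilde Y_j)\le2(j+1)^{-1/2}$. Thus the sequence is bounded and its limit points lie in $\mathcal Z$. By tightness and injectivity, $Q_m$ converges weakly to $Q$, so every support point of $Q$ is a limit point. ∎

*Proof of Theorem 4.1.* We proceed in steps.

1. Lower bound on $t$. We have $\delta^2=\int g\,\mathrm d(\nu-Q)\le2W\|g\|_\infty$, and $\|g'\|_\infty\le\delta$ by (1). Hence
$$\int|g|\ge\|g\|_\infty^2/\delta\ge\delta^3/(4W^2).$$
On the other hand,
$$g(y)\le\min\{t,\,We^{-(|y|-\rho)_+^2/2}\}\le(tW)^{1/2}e^{-(|y|-\rho)_+^2/4},\tag{4}$$
so $\int|g|=2\int g_+\le8\rho(tW)^{1/2}$. Write $x=30J/\rho^2\ge30$. Since $J\ge\rho^2\ge4$,
$$W/t\le(32\rho)^2(W/\delta)^6\le x^{7J}.$$

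2. Location. By (4), every $z\in\mathcal Z$ satisfies $|z|\le\rho+(14J\log x)^{1/2}$. This is at most $22J/\rho$, because $\log x\le x$.

3. Count. Define
$$\Psi(y)=\frac{g(y)-t}{\omega(y)}=\int e^{yu-u^2/2}\,\mathrm d(\nu-Q)(u)-te^{y^2/2}.$$
With $G$ standard normal, the derivative of order $2r$ of $e^{y^2/2}$ is $e^{y^2/2}E(y+G)^{2r}\ge r!\,e^{y^2/2}$. The contribution of $Q$ to $\Psi^{(2r)}$ is nonpositive. Therefore
$$\Psi^{(2r)}(y)\le e^{y^2/2}(W\rho^{2r}-t\,r!).$$
For $r=\lceil82J\rceil$ we have $r!/\rho^{2r}\ge\{r/(e\rho^2)\}^r\ge x^r>W/t$, so $\Psi^{(2r)}<0$ everywhere. By Rolle's theorem, $\Psi$ has at most $2r$ real zeros counted with multiplicity. Each point of $\mathcal Z$ has multiplicity at least two, so $|\mathcal Z|\le r\le83J$.

For the last claim, take $J=\max\{\rho^2,\log(W/\delta)\}$. ∎

For nonnegative $f\in\mathcal H_{\mathcal Y}$, we will use the bound
$$-\int f\,\mathrm d\nu\le\int f\,\mathrm d(Q-\nu)\le\delta\|f\|.\tag{5}$$

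*Proof of Corollary 4.1.* Let $Y_*$ be the largest outcome, $b=\Delta^{-1}\log(2W/|w_*|)$, and $f=\phi(Y_*+b)$. At every other outcome, $f\le e^{-b\Delta}f(Y_*)$. Thus (5) gives $\delta\ge|w_*|e^{-b^2/2}/2$. Since $\Delta\le2\rho$, we obtain $\log(W/\delta)\le b^2/2+b\Delta\le(\rho+b)^2$. Apply Theorem 4.1. ∎

## B Reweighting proof

From now on, $L=\log n$ and $n$ is large. The symbols $c,C$ denote positive constants that may change between lines. They may depend on $\epsilon$ and on the assumptions, but not on $n$ or $m$.

Let $\bar P$ be the signed measure with density $\sum_iw_ip_i$. For bounded measurable $\psi$,
$$E\sup_y\Big|\int_{(-\infty,y]}\psi\,\mathrm d(\nu-\bar P)\Big|\le4\Big\{\sum_iw_i^2E\psi(Y_i)^2\Big\}^{1/2}.\tag{6}$$
To see this, symmetrize, condition on the outcomes, sort them, and apply Doob's $\mathbb L^2$ inequality to the partial sums.

*Proof of Proposition 5.2.* The total variation of $\bar P-P$ is $O(n^{-a})$, and $E\|\mu_\nu-\mu_{\bar P}\|^2\le\|w\|_2^2$. Together with (6) for $\psi=1$, these facts give both rates. Taking a running maximum and truncating at one do not increase the $\sup$ distance to a distribution function. Passing to $m$ quantiles adds at most $1/(2m)$. ∎

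*Proof of Proposition 5.1.* We use the balancing characterization of ridge weights; see e.g. [7]. By its first order condition, $v$ minimizes
$$\mathcal E(v)=\Big\|\sum_iv_i\,\phi(D_i)\otimes\phi(X_i)-\phi(d)\otimes\hat\mu_x\Big\|_{\mathcal H}^2+n\lambda\|v\|_2^2,$$
where $\phi$ denotes the relevant feature map and $\hat\mu_x=n^{-1}\sum_i\phi(X_i)$. For the exponentiated quadratic kernel, let $q$ be the least integer with $q!\ge\lambda^{-2}$. Then $q\le L$, $q!=\lambda^{-2-o(1)}$, and $C^q=\lambda^{-o(1)}$. The facts in Section 4.1 apply to this kernel after rescaling.

1. Balance. Let $\ell$ be the polynomial of degree at most $q$ such that $\int_{-1}^1\ell f=f(d)$ for all polynomials $f$ of degree at most $q$. Orthonormal Legendre polynomials are bounded at a fixed interior point, so $\int\ell^2\le Cq$.

   For $f$ in the unit ball of $\mathcal H_{\mathcal D}$, we have $|\int\ell f-f(d)|\le\lambda^{1/2}$. Indeed, the difference is zero for the polynomial kernel. Otherwise it is at most $C^q(q!)^{-1/2}$, by Taylor's theorem and (1).

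   Set $\tilde v_i=\ell(D_i)/\{n\pi(D_i\mid X_i)\}$. The vector inside the norm in $\mathcal E(\tilde v)$ is an average of i.i.d. terms whose mean has norm $O(\lambda^{1/2})$ and whose second moment is $O(q)$. Hence $E\mathcal E(\tilde v)\le C(\lambda+q/n+\lambda q)\le C\lambda q$. With probability at least $1-\epsilon/2$, therefore, $n\|v\|_2^2\le Cq$ and
$$\Big|\sum_iv_if(D_i,X_i)-n^{-1}\sum_if(d,X_i)\Big|\le C(\lambda q)^{1/2}\|f\|_{\mathcal H}\quad(f\in\mathcal H).\tag{7}$$

2. Accuracy. Some element of $\mathcal H_{\mathcal D}$ with norm $O(L^{1/2})$ is within $1/n$ of one on $[-1,1]$: use the constant function or (3). Since $\|v\|_1\le Cq^{1/2}$, (7) gives $\sum_iv_i=1+O(L\lambda^{1/2})$. Now apply (7) to $\gamma_y$, and use $\|\hat\mu_x-E\phi(X)\|=O_p(n^{-1/2})$. The term $s(y)$ cancels because $w$ sums to one. This proves Assumption 5.3.

3. Negative mass. For $d'\in[-1,1]$, define
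$$\zeta(d')=1-\Big\{\frac{\sin(j\vartheta)}{j\sin\vartheta}\Big\}^2,\qquad\vartheta=\arcsin\frac{d'-d}{2}.$$
Take $j=2$ for the polynomial kernel and $j=\lfloor q/8\rfloor$ otherwise. This is one minus a normalized Fejér kernel. It is a polynomial in $d'$ of degree $2j-2$, with $\zeta(d)=0$ and
$$c\min\{1,q^2(d'-d)^2\}\le\zeta(d')\le1.$$
For the exponentiated quadratic kernel, multiply $\zeta$ by $k_{\mathcal D}(0,\cdot)$. The displayed bounds persist. The coefficients of a polynomial bounded by one on $[-1,1]$ are at most exponential in its degree, so the norm is at most $C^q\{(2j)!\}^{1/2}\le\lambda^{-1/4-o(1)}$. In both cases, (7) gives $\sum_iv_i\zeta(D_i)=o(1)$.

   Fix a small $\theta>0$. With probability tending to one, at most $C\theta n/q$ doses lie within $\theta/q$ of $d$. By Cauchy–Schwarz, their total absolute weight is at most $C\theta^{1/2}\le1/4$. The positive weights on the other doses thus total at least $1/2$, and they contribute at least $c\theta^2$ to $\sum_iv_i\zeta(D_i)$. Hence the negative mass is at least $c\theta^2-o(1)$. ∎

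## C Collapse proof

Define $R=(L/\beta)^{1/\alpha}$, so that $p_0(R)=1/n$, and set $\rho=2R$. With probability tending to one, all outcomes lie in $[-\rho,\rho]$. They are almost surely distinct, so Lemma 4.1 applies.

*Proof of Theorem 6.1.* Let $\Theta$ be a large constant, and set
$$J_0=\max(L,\rho^2),\qquad J=\lceil\Theta^2J_0\rceil,\qquad B=J/(40\rho).$$
In this proof, $c$ and $C$ do not depend on $\Theta$.

1. Test function. Fix $y_0\in[-\rho,\rho]$. Let $\eta=(-\log p_0)'(y_0)$ if $\alpha>1$, and let $\eta=0$ otherwise. Then $|\eta|\le CL/R\le B$. By convexity of $|y|^\alpha$ in the first case and subadditivity in the second,
$$e^{\eta x-x^2/2}\,p_0(y_0+x)\le Cp_0(y_0)\quad(x\in\mathbb R).$$
Consider
$$\psi(x)=e^{\eta x/2}\frac{\sin(Bx)}{Bx}=\frac12\int_{-1}^1e^{(\eta/2+iBs)x}\,\mathrm ds.$$
Its $j$th Taylor coefficient is at most $(2B)^j/j!$ in absolute value. Its Taylor polynomial $\psi_J$ of degree $J-1$ therefore has error at most $2(e/10)^J\le e^{-J}$ for $|x|\le2\rho$.

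   Set $f_{y_0}(y)=\psi_J(y-y_0)^2\omega(y-y_0)$. Then $f_{y_0}\ge0$, $f_{y_0}(y_0)=1$, and
$$\int_{-\rho}^\rho f_{y_0}p_0\le Cp_0(y_0)/B+4\rho e^{-2J}\le Cp_0(y_0)/B.\tag{8}$$
The last inequality uses $p_0(y_0)\ge n^{-2^\alpha}$. The $j$th coefficient of $\psi_J^2$ is at most $(4B)^j/j!$ in absolute value, so
$$\|f_{y_0}\|^2\le\sum_{j\le2J}\frac{(16B^2)^j}{j!}\le(J/\rho^2)^{2J}e^{J/100}.\tag{9}$$

2. A negative weight in the tail. For $n^{-2}\le s\le1$,
$$\mathrm{pr}\{p_0(Y_i)\le s\}\ge cs\rho/J_0,$$
because $p_0\ge cs$ on an interval of length $\rho/J_0$ to the right of the nonnegative solution of $p_0=s$.

   Consider the indices with $w_i\le-Wn^{-3/2}$. By Assumption 5.2, their total absolute weight is at least $cW$. For each, let $s_i=B|w_i|/(\Theta W)\ge n^{-2}$ and $E_i=\{p_0(Y_i)\le s_i\}$.

   If some $s_i\ge1$, retain only that index; its event is certain. Otherwise $\sum_i\mathrm{pr}(E_i)\ge c\Theta$, and we retain indices whose probabilities sum to a value in $[\Theta^{1/2},\Theta^{1/2}+1]$. By independence, some retained event occurs with probability at least $1-\exp(-\Theta^{1/2})$.

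3. Isolation. Condition on $Y_i\in[-\rho,\rho]$ such that $E_i$ holds. By (8) and Markov's inequality,
$$\sum_{l\ne i}|w_l|f_{Y_i}(Y_l)1(|Y_l|\le\rho)\le|w_i|/2$$
except with probability $C/\Theta$. A union bound over the retained indices costs at most $C(\Theta^{1/2}+1)/\Theta$.

4. Collecting results. For large $\Theta$, with probability at least $1-\epsilon$, some $i$ satisfies $\int f_{Y_i}\,\mathrm d\nu\le-Wn^{-3/2}/2$. By (5) and (9), $\delta/W\ge\{\rho^2/(30J)\}^J$. Theorem 4.1 gives
$$|\mathcal Z|\le83J,\qquad\max_{z\in\mathcal Z}|z|\le22J/\rho.\tag{10}$$

Finally, $Q$ has an atom of mass at least $1/N$, while $P$ has none. Thus $\mathrm{KS}(Q,P)\ge1/(2N)$, and weak convergence of $Q_m$ gives the second claim. ∎

## D Lower bound proof

In this supplement and the next, the assumptions of Theorem 6.2 hold. Define
$$\Omega=L/R\asymp L^{1-1/\alpha},\qquad S=(L\log L)^{1/2}.$$
Since $\alpha\ge2$, we have $R\le CL^{1/2}$ and $L^{1/2}\le C\Omega$.

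### D.1 A good event

Define positive numbers $r_2<r_1<R<r_+$ by
$$p_0(r_1)=L^{A+15}/n,\qquad p_0(r_2)=L^{2A+17}/n,\qquad p_0(r_+)=1/(nL).$$
All three equal $R\{1+O(L^{-1}\log L)\}$. With probability at least $1-\epsilon$, the following hold.

- **(G1)** $|\mathcal Z|\le CL$ and $\mathcal Z\subset[-C\Omega,C\Omega]$.
- **(G2)** All $|Y_i|<r_+$, and $\mathrm{KS}(\nu,P)\le n^{-c_0}$ for a constant $c_0>0$.
- **(G3)** For $r\in\{r_1,r_2\}$, $|\nu|(|y|>r)\le L^{A+1}p_0(r)$.
- **(G4)** For $r\in\{r_1,r_2\}$, $\sup_{|y|\le r}|\int_{[-r,y]}p_0^{-1}\,\mathrm d(\nu-\bar P)|\le L^{-6}$.

Indeed, (G1) is (10). For (G2) and (G3), use $\int_r^\infty p_0\le Cp_0(r)$, $W\le L^{A/2}$, Markov's inequality, and Proposition 5.2. For (G4), the bound (6) with $\psi=1_{[-r,r]}/p_0$ is at most $C[L^Ar/\{np_0(r)\}]^{1/2}\le CL^{-7}$.

The rest of the argument is deterministic on this event.

### D.2 Lemmas

Fix $r\in\{r_1,r_2\}$. Call an entire function $f$, real on $\mathbb R$, *tame* if
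$$\max_{|z|\le5r}|f(z)|\le e^{\Gamma L}\max_{[-r,r]}|f|$$
for a constant $\Gamma$. Constants below may depend on $\Gamma$.

For complex $z$, define $h(z)\ge0$ by $|z-r|+|z+r|=2r\cosh h(z)$. This is the Green function of the segment $[-r,r]$: it vanishes there and is harmonic elsewhere. Its level sets are ellipses with semiaxes $r\cosh h$ and $r\sinh h$. Consequently,
$$h(z)\le|z|/r,\qquad h(z)\le(2|z-y|/r)^{1/2}\quad(y\in[-r,r]).\tag{11}$$
The region $\{h\le2\}$ contains the disc of radius $2r$ and lies in the disc of radius $5r$. Suppose an entire function $F$ is bounded by $M_0$ on the segment and by $M_1\ge M_0$ on the larger disc. The maximum principle gives
$$|F(z)|\le M_0(M_1/M_0)^{h(z)/2}\quad\text{when }h(z)\le2.\tag{12}$$

**Lemma D.1** (Growth and positivity). *Let $f$ be tame and let $M=\max_{[-r,r]}|f|p_0$.*

1. *$|f(z)|\le Me^{C\Omega|z|}$ for $|z|\le r$.*
2. *$|f(z)|\,p_0(y)\le M\exp\{CL(|z-y|/R)^{1/2}\}$ for $y\in[-r,r]$ and $|z-y|\le r$.*
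3. *If $f\ge0$ on $[-r,r]$, then $\int_{-r}^rfp_0\ge ML^{-2}$ and $\int_{[-r,r]}f\,\mathrm d\nu\ge(3C_0)^{-1}\int_{-r}^rfp_0$.*

*Proof.* Fix $y\in[-r,r]$. Put $\eta=(-\log p_0)'(y)$ and $\kappa=\max_{[-R,R]}(-\log p_0)''$, so that $|\eta|\le CL/R$ and $\kappa\le CL/R^2$. The entire function
$$H(z)=p_0(y)\exp\{-\eta(z-y)-\kappa(z-y)^2\}$$
satisfies $0<H\le p_0$ on $[-r,r]$. Thus $|fH|\le M$ on the segment. Since $\max_{[-r,r]}|f|\le nM$, tameness gives $|fH|\le Me^{CL}$ on the disc of radius $5r$. By (12), $|f(z)H(z)|\le Me^{CLh(z)}$ for $|z|\le2r$. Also $|H(z)|\ge p_0(y)e^{-CL|z-y|/R}$ for $|z-y|\le r$. The first two claims follow from (11), taking $y=0$ for the first.

Apply Cauchy's estimate and the second claim on a circle of radius $R/L^2$. It follows that $fp_0$ is Lipschitz on $[-r,r]$ with constant $CML^2/R$. Hence $\int_{-r}^r|f|p_0\ge cMR/L^2\ge ML^{-2}$. Integration by parts and (G4) give
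$$\Big|\int_{[-r,r]}f\,\mathrm d(\nu-\bar P)\Big|\le CML^{-4}.$$
The density of $\bar P$ is at least $p_0/(2C_0)$, which proves the third claim. ∎

**Lemma D.2** (Size of the residual). *$t\le\delta\le3p_0(r_2)/L$.*

*Proof.* Let $u=t-g$. Then $0\le u\le2\delta$, and
$$\delta^2=\int g\,\mathrm d(\nu-Q)=-\int u\,\mathrm d\nu.\tag{13}$$
For $|z|\le5r_1$, we have $|u(z)|\le4We^{|z|^2/2}\le e^{CL}$. If $\max_{[-r_1,r_1]}u\ge n^{-3}$, then $u$ is tame, and $\int_{[-r_1,r_1]}u\,\mathrm d\nu\ge0$ by Lemma D.1. Otherwise this integral is at least $-Wn^{-3}$. In either case, (G3) gives $\delta^2\le Wn^{-3}+2\delta p_0(r_2)/L$. The claim follows. ∎

Let $\mathcal V$ be the span of $\omega(y)e^{zy}$ and $\omega(y)ye^{zy}$ over $z\in\mathcal Z$. Equivalently, $\mathcal V$ is spanned by $k(z,\cdot)$ and $\partial_zk(z,\cdot)$. The conditions $g(z)=t$ and $g'(z)=0$ say that
$$\int f\,\mathrm d\nu=\int f\,\mathrm dQ+\frac t{(2\pi)^{1/2}}\int f\,\mathrm dy\quad(f\in\mathcal V).\tag{14}$$

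**Lemma D.3** (Exponential polynomials). *All elements of $\mathcal V$ are tame, with a common constant.*

*Proof.* We derive a growth bound of the type in [16]. List the points of $\mathcal Z$, each twice, as $z_0,\dots,z_{2|\mathcal Z|-1}$, and let $\Lambda=\max_j|z_j|$. Let $\Phi_j(y)$ be the divided difference of $z\mapsto e^{zy}$ at $z_0,\dots,z_j$. The Hermite–Genocchi formula gives $|\Phi_j(y)|\le|y|^je^{\Lambda|y|}/j!$ for complex $y$.

For $f\in\mathcal V$, the function $F=f/\omega$ has the expansion
$$F=\sum_jb_j\Phi_j,\qquad b_j=\Big\{\prod_{l<j}(\partial-z_l)F\Big\}(0).$$
Write $M(s)=\max_{|z|\le s}|F(z)|$. Cauchy's estimates give $|b_j|\le j!\,r^{-j}e^{\Lambda r}M(r)$. Therefore, by (G1),
$$M(5r)\le5^{2|\mathcal Z|}e^{6\Lambda r}M(r)\le e^{CL}M(r).$$
By (11) and (12), $M(r)^2\le M(5r)\max_{[-r,r]}|F|$. Hence $M(5r)\le e^{CL}\max_{[-r,r]}|F|$. Multiplication by $\omega$ costs a further factor $e^{CR^2}\le e^{CL}$. ∎

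### D.3 Local count

**Proposition D.1** (Atoms in the center). *For all $x\ge1$, $|\mathcal Z\cap[-x,x]|\le C(\Omega x+S)$.*

*Proof.* Take $r=r_2$. For $x>r/3$, the claim follows from (G1). Otherwise set $j_0=\lceil C_1\Omega x\rceil$ and $j_1=\lceil C_1S\rceil$, where $C_1$ is a large constant. Suppose, for contradiction, that $|\mathcal Z\cap[-x,x]|\ge j_0+2j_1+2$.

1. Moving zeros. Prescribe the following zeros, adding multiplicities if locations coincide:
   - multiplicity two at each point of $\mathcal Z\setminus[-x,x]$;
   - multiplicity $2j_0$ at the origin;
   - multiplicity $2j_1$ at each of $\pm r$;
   - multiplicity one at each of $\pm r_+$.

   Their total number $n_0$ is at most $2|\mathcal Z|-2$. Order the generators of $\mathcal V$ so that each $\omega e^{zy}$ immediately precedes $\omega ye^{zy}$. Some nonzero $f$ in the span of the first $n_0+1$ generators has the prescribed zeros.

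   By Rolle's theorem, a nonzero element of this span has at most $n_0$ real zeros counted with multiplicity [8]. Thus $f$ has exactly the prescribed zeros and changes sign only at $\pm r_+$. Choose its sign so that $f\ge0$ on $[-r_+,r_+]$ and $f\le0$ elsewhere. Let $M=\max_{[-r,r]}fp_0>0$ and $I=\int_{-r}^rfp_0$.

2. Suppression. By Lemma D.3, Lemma D.1 applies to $f$ with constants that do not depend on $C_1$. The Schwarz lemma on the disc of radius $3x$ gives, for large $C_1$,
$$\max_{[-x,x]}f\le3^{-2j_0}Me^{C\Omega x}\le Me^{-\Omega}.$$
Next use the discs of radius $3(r_+-r)$ around $\pm r$. Since $L\{(r_+-r)/R\}^{1/2}\le CS$,
$$p_0(r)\max_{r\le|y|\le r_+}f\le3^{-2j_1}Me^{CS}\le Me^{-S}.$$

3. Contradiction. By Lemma D.1, (G2), and (G3), the left side of (14) is at least
$$I/(3C_0)-L^{A+1}Me^{-S}.$$
On the right side, $\int f\,\mathrm dQ\le Me^{-\Omega}$, because $f$ vanishes on $\mathcal Z\setminus[-x,x]$. By Lemma D.2 and the sign of $f$ outside $[-r_+,r_+]$, the last term of (14) is at most $3I/L+Me^{-S}$. Since $I\ge ML^{-2}$ and $\min(\Omega,S)\ge cL^{1/2}$, the left side exceeds the right for large $n$. ∎

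### D.4 Collecting results

*Proof of the lower bounds on the error in Theorem 6.2.* Let $f=\omega\prod_{z\in\mathcal Z}(y-z)^2$. By (2) and (G1), $\|f\|\le(C\Omega)^{2|\mathcal Z|}$. Since $\int f\,\mathrm dQ=0$, Lemma 4.1 gives
$$\int f\,\mathrm dQ_m\le5m^{-1/2}(C\Omega)^{2|\mathcal Z|}.$$

Let $\mathcal G$ be the set of points in $[-1,1]$ at distance at least $L^{-2}$ from $\mathcal Z$. For $y\in\mathcal G$, Proposition D.1 gives
$$\sum_{z\in\mathcal Z}\log_+\frac R{|y-z|}=\int_{L^{-2}}^R\big|\mathcal Z\cap[y-s,y+s]\big|\,\frac{\mathrm ds}s\le C\{\Omega R+(\Omega+S)\log L\}\le CL.$$
Hence $f\ge R^{2|\mathcal Z|}e^{-CL}$ on $\mathcal G$, and
$$Q_m(\mathcal G)\le m^{-1/2}\exp\{CL\log(2+\Omega/R)\}.$$
The ratio $\Omega/R$ is constant if $\alpha=2$ and at most $L$ otherwise. Thus $Q_m(\mathcal G)\le1/n$ for $m\ge m_n$.

By Proposition D.1 with $x=1$, the set $\mathcal G$ contains an interval of length at least $c/(\Omega+S)$. Its probability under $P$ is also at least $c/(\Omega+S)$. Therefore $\mathrm{KS}(Q_m,P)\ge c/(\Omega+S)$. Finally, $\Omega+S\asymp\Omega$ if $\alpha>2$, and $\Omega+S\asymp S$ if $\alpha=2$. ∎

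## E Upper bound proof

We remain on the event of Supplement D.1.

**Lemma E.1** (Low frequencies). *There are $c_1>0$ and $B\asymp\Omega$ such that, for $|\xi|\le B$ and $m\ge m_n$,*
$$\Big|\int e^{i\xi y}\,\mathrm d(Q_m-P)\Big|\le n^{-c_1}.$$
*The same bound holds with $Q$ in place of $Q_m$.*

*Proof.* Let $J=2\lceil\iota L\rceil$ for a small constant $\iota>0$, and let $B=J/(10\rho)$.

1. Positivity at low degree. Let $s$ be a polynomial of degree at most $2J$ that is nonnegative on $[-\rho,\rho]$ and has maximum one there. Fix $\theta\in(0,1)$. By Chebyshev's extremal inequality, its maximum on $[-\theta\rho,\theta\rho]$ is at least $(\theta/2)^{2J}$. Markov's derivative inequality then gives
$$\int_{-\rho}^\rho sp\ge c\theta J^{-2}(\theta/2)^{2J}n^{-(2\theta)^\alpha}.$$
The variation of $s$ on $[-\rho,\rho]$ is at most $2J$. By (G2), the left side differs from $\int s\,\mathrm d\nu$ by at most $CJn^{-c_0}$. Choosing first $\theta$ and then $\iota$ small, we obtain $\int s\,\mathrm d\nu\ge0$ for every such $s$.

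2. The residual. Put $\varepsilon=(e\rho^2/J)^J$. By (1), the Taylor polynomial of $u=t-g$ of degree $2J-1$ has error at most $\delta\varepsilon$ on $[-\rho,\rho]$. Adding $\delta\varepsilon$ gives a polynomial $s$ with $0\le u\le s\le u+2\delta\varepsilon$ there. By step 1 and (13), $\delta^2\le\int(s-u)\,\mathrm d\nu\le2W\delta\varepsilon$. Therefore
$$\delta\le2W(e\rho^2/J)^J.\tag{15}$$

3. Taylor expansion. By (3), some $\chi=\chi_M$ with $M\le CL$ satisfies $\chi\ge1-n^{-2}$ on $[-\rho,\rho]$. By (2), $\|y^j\chi\|\le(CL)^{(j+1)/2}$ for $j\le J\le L$. The Taylor polynomial of $e^{i\xi y}$ of degree $J-1$ has error at most $(By)^J/J!$ on the whole line.

   Write $\delta_m=\delta+5m^{-1/2}$, so that $\|\mu_{Q_m}-\mu_\nu\|\le\delta_m$. Then $\int y^J\chi\,\mathrm dQ_m\le W\rho^J+\delta_m\|y^J\chi\|$, and
$$\begin{aligned}\Big|\int e^{i\xi y}\chi\,\mathrm d(Q_m-\nu)\Big|&\le\delta_m\sum_{j\le J}\frac{B^j\|y^j\chi\|}{j!}+\frac{2W(B\rho)^J}{J!}\\&\le\delta_mL\,(C_2L^{1/2}/R)^J+2W(e/10)^J,\end{aligned}\tag{16}$$
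where $C_2$ does not depend on $\iota$.

4. Collecting results. We claim that (16) is at most $n^{-c}$. This is clear for the last term, and it holds for the contribution of $m^{-1/2}$ when $m\ge m_n$. If $\alpha=2$, then $L^{1/2}/R$ is constant, so Lemma D.2 controls the contribution of $\delta$ when $\iota$ is small. If $\alpha>2$, then (15) bounds that contribution by $2WL(CRL^{1/2}/J)^J$, and $RL^{1/2}/J\to0$.

   Taking $\xi=0$ in (16) shows that $\int(1-\chi)\,\mathrm dQ_m\le n^{-c}+Wn^{-2}$, so we may remove $\chi$. Finally, integration by parts and (G2) give
$$\Big|\int e^{i\xi y}\,\mathrm d(\nu-P)\Big|\le C(1+B\rho)n^{-c_0}+P(|y|>\rho)\le n^{-c}.$$

This proves the claim for $Q_m$. Let $m\to\infty$ to obtain it for $Q$. ∎

*Proof of the upper bounds on the error in Theorem 6.2.* We use Selberg's functions [17]. For every bounded interval $I$ and every $B>0$, there are continuous integrable functions $\psi_-\le1_I\le\psi_+$ whose Fourier transforms $\int\psi_\pm e^{-i\xi y}\,\mathrm dy$ vanish for $|\xi|>B$, and which satisfy $\int|\psi_\pm-1_I|=2\pi/B$.

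For $I\subset[-\rho,\rho]$, Fourier inversion and Lemma E.1 give
$$|Q_m(I)-P(I)|\le2\pi\|p\|_\infty/B+CB\rho\,n^{-c_1}\le C/\Omega.$$
Taking $I=[-\rho,\rho]$ also bounds the mass of $Q_m$ outside that interval by $C/\Omega$. Hence $\mathrm{KS}(Q_m,P)\le C/\Omega$. ∎

*Proof of the count in Theorem 6.2.* The upper bound is (G1). For the lower bound, let $N_0=|\mathrm{supp}\,Q|\le N$. If $N_0>B\rho$, we are done, because $B\rho\asymp L$. Otherwise define
$$T(y)=\prod_{z\in\mathrm{supp}\,Q}\sin^2\frac{y-z}{2\rho}.$$
This trigonometric polynomial has frequencies at most $N_0/\rho\le B$, and the absolute values of its coefficients sum to at most one. Since $\int T\,\mathrm dQ=0$, Lemma E.1 gives $\int T\,\mathrm dP\le n^{-c_1}$.

Choose $\theta\in(0,1)$ with $(2\theta)^\alpha\le c_1/2$. The function $\log\sin^2$ is periodic and locally integrable, so the average of $\log T$ over $[-\theta\rho,\theta\rho]$ is at least $-CN_0$. On that interval, $p\ge n^{-c_1/2}/C_0$. Jensen's inequality therefore gives
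$$n^{-c_1}\ge\int T\,\mathrm dP\ge c\,n^{-c_1/2}e^{-CN_0}.$$
Hence $N\ge N_0\ge cL$. ∎
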